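# Minimum-norm solution in teacher-student setting: specialization from local data in every dimension

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

An over-parameterized network can fit its training data in many ways, and only some of these fits generalize. The *teacher-student* setting, where a fixed network produces the labels, lets us ask for the strongest form of generalization. When does the student of smallest norm *specialize*, so that its neurons align with those of the teacher and it computes exactly the same function?

Song and Lee [2022] gave a deterministic answer for one-hidden-layer ReLU networks with two-dimensional inputs. It is enough to have three training inputs in each *sector*, that is, in each linear region of the teacher. These inputs may lie anywhere in the sector and be arbitrarily close together. Song and Lee conjectured that their result extends to higher dimensions, and suggested that their condition can be weakened.

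We address both points.

- **The plane.** Two inputs per sector suffice, subject to a side condition that three inputs always meet, and some sectors may be empty. For $m_0$ equally spaced neurons and uniform inputs, the sharp threshold is $m_0\log m_0$ samples. This is half of what the three-point condition needs (Section 4).
- **Any dimension, data placed anywhere.** Suppose that the spans of the positive and of the negative teacher neurons meet only at the origin. This covers all teachers with output weights of one sign and all teachers with linearly independent neurons. Then finitely many inputs from an arbitrarily small, arbitrarily placed ball in each sector force exact recovery. Suitable sets of $d+1$ inputs per sector are enough, and so are $O(d)$ random ones, with a constant depending on the teacher (Theorem 5.3 and Corollary 5.4).
- **Any dimension, any teacher.** Balls in only $m_0+1$ sectors suffice if their centers lie on a line that crosses every teacher hyperplane (Theorem 5.5).
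- **Limits.** For $d\ge3$, no number of inputs per sector is sufficient by itself, so the literal extension of the three-point theorem is false. We also characterize the teachers that have minimum norm whatever the placement of the balls and the ambient dimension (Section 6).

## 2 Related Works

The study of specialization goes back to Saad and Solla [1995]. For scalar inputs, minimum-norm interpolants are described by Savarese et al. [2019], Debarre et al. [2022], and Boursier and Flammarion [2023]. In higher dimensions, Chistikov et al. [2023] showed that even a one-neuron teacher need not have minimum norm.

Akiyama and Suzuki [2021] proved recovery of orthogonal teachers with positive output weights from polynomially many uniform samples. Zhou and Ge [2024] constructed dual certificates for separated neurons under the Gaussian population loss. Li et al. [2026] bounded the interpolation error when the inputs fill the whole domain. All three use inputs spread over the entire input space. For deterministic data, Wang et al. [2022] gave an isometry condition for recovery, and Del Grande et al. [2026] derived uniqueness from assumptions on a dual certificate. These conditions concern the data set as a whole and range over all of its activation patterns.

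Our starting point is Song and Lee [2022], whose condition can be checked one sector at a time. Their proof compares the perimeters of polygons formed by gradients, and Section 4 refines a dual form of that argument. We also borrow the method of dual certificates [de Castro and Gamboa, 2012], the link between ReLU layers and zonotopes [Zhang et al., 2018], and the classical monotonicity of mean width [Schneider, 2014]. The convex program in Theorem 6.3 is in the spirit of Pilanci and Ergen [2020] and Wang et al. [2022].

## 3 Problem Settings

Let $d\ge2$, $\sigma(t)=\max\{t,0\}$ and $\sigma_w(x)=\sigma(w\cdot x)$. The teacher and the student are

$$f^*=\sum_{j=1}^{m_0}s_jc_j\,\sigma_{w_j},\qquad f_\theta=\sum_{k=1}^m a_k\,\sigma_{b_k}.\tag{1}$$

Here $s_j\in\{\pm1\}$, $c_j>0$, the $w_j$ are pairwise non-parallel unit vectors, and $m\ge m_0$. Put $c^*=\sum_jc_j$, $V=\operatorname{span}\{w_j\}$ and $r=\dim V$. For a finite training set $X\subset\mathbb R^d\setminus\{0\}$, a *minimum-norm solution* is a minimizer of

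$$\|\theta\|^2=\sum_k(a_k^2+\|b_k\|^2)\quad\text{subject to }f_\theta=f^*\text{ on }X.\tag{2}$$

The *cost* of a network is $\sum_k\|a_kb_k\|$. It is at most $\|\theta\|^2/2$, with equality after rescaling each neuron. Hence a minimum-norm solution minimizes the cost among interpolants of its width, and its cost is at most $c^*$.

The *sectors* are the components of the complement of the hyperplanes $H_j=w_j^\perp$. They come in opposite pairs $\pm C$. On a sector $C$ we have $f^*(x)=g_C\cdot x$, where $g_C$ is the sum of $s_jc_jw_j$ over the neurons active on $C$.

If $f_\theta=f^*$ everywhere, the student neurons parallel to $w_j$ produce a gradient jump of size $c_j$ across $H_j$, so together they cost at least $c_j$. In particular, if some interpolant of width $m$ costs less than $c^*$, no minimum-norm solution equals $f^*$.

**Definition 3.1.** *A student is* condensed *if each nonzero $a_kb_k$ is parallel to some $w_j$. The set $X$* recovers *the teacher if, for every $m\ge m_0$, every minimum-norm solution is condensed, satisfies $\sum_{k:\,b_k\parallel w_j}\|a_kb_k\|=c_j$ for each $j$, and equals $f^*$ on $\mathbb R^d$.*

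By homogeneity, an interpolant agrees with $f^*$ at every point $tx$ with $t\ge0$ and $x\in X$. We call these points *known*. Thus it makes no difference whether the inputs are normalized to the sphere.

A *chord* of $C$ is a difference $u=p-p'$ of two known points in $C\cup\{0\}$. Scalar multiples of chords are chords. Writing $D_uF=F(p)-F(p')$, we have

$$D_uf^*=g_C\cdot u,\qquad D_u\sigma_w=\beta\,(u\cdot w)\ \text{ for some }\beta\in[0,1].\tag{3}$$

We may take $\beta=1$ if $w\cdot x\ge0$ on $C$, and $\beta=0$ if $w\cdot x\le0$ on $C$.

Call a sector *spanned* if its training inputs span $\mathbb R^d$.

**Lemma 3.2.** *Let $L$ be a linear combination of evaluations at known points. Suppose that $Lf^*=c^*$, and that $|L\sigma_w|\le1$ for unit $w$, with strict inequality unless $w\in\{\pm w_j\}$. Then $X$ recovers the teacher in each of the following cases.*

1. *Every opposite pair contains a spanned sector, and some pair contains two.*
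2. *For every $j$, there are two spanned sectors separated by $H_j$ only.*

*Proof:* A minimum-norm solution satisfies

$$c^*=Lf_\theta=\sum_ka_kL\sigma_{b_k}\le\sum_k\|a_kb_k\|\le c^*,$$

so it is condensed. Since $\sigma(t)=(t+|t|)/2$, the difference $h=f_\theta-f^*$ has the form $\sum_j\gamma_j|w_j\cdot x|+\ell\cdot x$. It is linear on each sector, so it vanishes on the spanned ones.

In case 1, $2\ell\cdot x=h(x)-h(-x)$ vanishes on a sector. Hence $h$ is even, and it vanishes everywhere. In case 2, the gradient jumps give $\gamma_j=0$ for all $j$, and then $\ell=0$. Thus $f_\theta=f^*$. The group parallel to $w_j$ costs at least $c_j$ and the total cost is $c^*$, so each group costs exactly $c_j$. □

## 4 Warm up: fewer training inputs in the plane

Let $d=2$. List the unit vectors on the lines $H_j$ counterclockwise as $\omega_1,\dots,\omega_{2m_0}$, with cyclic indices. Let $C_i$ be the sector from $\omega_i$ to $\omega_{i+1}$, and let $J$ be the rotation by $\pi/2$. If $\omega_i\in H_j$, put $q_i=s_jJ\omega_i\in\{\pm w_j\}$. Then $g_{C_i}-g_{C_{i-1}}=c_jq_i$. In this section, define

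$$v_{C_i}=\tfrac12(q_i-q_{i+1}).$$

These vectors are nonzero and satisfy $v_{-C}=-v_C$. The vector $v_C$ is parallel to the bisector of $C$ if the two walls of $C$ belong to neurons of the same sign. Otherwise it is perpendicular to the bisector.

**Definition 4.1.** *A sector is* good *if it contains two non-parallel training inputs which, in case its walls have the same sign, lie on the same closed side of its bisector. Let $\mathcal B$ be the set of sectors that are not good.*

Any three distinct points of $\mathbb S^1$ in a sector make it good. The case $\mathcal B=\emptyset$ of the next theorem therefore already contains Theorem 5.2 of Song and Lee [2022].

**Theorem 4.2.** *For any teacher in the plane, $X$ recovers the teacher if $\mathcal B$ contains no opposite pair and*

$$\sum_{C\in\mathcal B}|v_C\cdot w|\le\frac14\sum_C|v_C\cdot w|\quad\text{for all }w.\tag{4}$$

*Proof:* In a good sector, neither $v_C$ nor $-v_C$ lies in the open cone generated by the two inputs. The two coordinates of $v_C$ in that basis therefore have nonpositive product, so $v_C$ is a chord. Let $D_C$ be its difference functional.

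We first compensate for the sectors in $\mathcal B$. Let $\mathcal G$ contain one sector from each opposite pair of good sectors. By (4),

$$\sum_{\mathcal B}|v_C\cdot w|\le\sum_{\mathcal G}|v_C\cdot w|\quad\text{for all }w.$$

Hence $\mathcal G\ne\emptyset$. The right side is the support function of $\sum_{\mathcal G}[-v_C,v_C]$, so $\sum_{\mathcal B}v_C=\sum_{\mathcal G}\kappa_Cv_C$ for some $\kappa_C\in[-1,1]$. Set $\lambda_{\pm C}=1\pm\kappa_C$ for $C\in\mathcal G$, and set $\lambda_C=0$, $\lambda_{-C}=2$ for $C\in\mathcal B$. Then $\sum_C\lambda_Cv_C=0$. Let $L=\sum_{C\notin\mathcal B}\lambda_CD_C$.

Define $D_C^-F=D_C[F(-\,\cdot)]$. This is a difference along $v_{-C}$ between two points of $-C\cup\{0\}$. Every network is an even function plus a linear function $\ell\cdot x$, and on it $D_C-D_C^-$ takes the value $2\ell\cdot v_C$. Consequently $L$ agrees on all networks with

$$\sum_{C\notin\mathcal B}\tfrac{\lambda_C}2\,(D_C+D_C^-).$$

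This functional assigns to *every* sector $C$ a convex combination of differences along $v_C$. By (3) and summation by parts,

$$Lf^*=\frac12\sum_iq_i\cdot(g_{C_i}-g_{C_{i-1}})=c^*,\qquad L\sigma_w=\frac12\sum_i(\beta_i-\beta_{i-1})\,q_i\cdot w,$$

with $\beta_i\in[0,1]$. The $\beta_i$ equal $1$ on one side of the line $w^\perp$ and $0$ on the other, except in the at most two sectors that this line cuts. Their cyclic variation is therefore at most $2$, and $|L\sigma_w|\le\max_j|w_j\cdot w|$. Case 1 of Lemma 3.2 applies. □

**Corollary 4.3.** *Let the lines $H_j$ be equally spaced, with arbitrary signs and weights. Let $X$ consist of $n$ independent uniform points of $\mathbb S^1$, and fix $\varepsilon\in(0,1)$. As $m_0\to\infty$, the probability that $X$ recovers the teacher tends to $1$ if $n\ge(1+\varepsilon)m_0\log m_0$, and to $0$ if $n\le(1-\varepsilon)m_0\log m_0$.*

*Proof:* Consider the first regime. An opposite pair in $\mathcal B$ almost surely holds at most four inputs. The probability that such a pair exists is $O(m_0^{-\varepsilon}\log^4m_0)$. Each sector lies in $\mathcal B$ with probability at most $\pi_0=\mathbb P(\mathrm{Bin}(n,1/(2m_0))\le2)\to0$.

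The function $N(w)=\sum_C|v_C\cdot w|$ is a norm on the span of the $v_C$. Take an Auerbach basis $(e_l)$ for it: at most two vectors with $N(e_l)=1$, in which the coordinates of every $w$ are at most $N(w)$ in absolute value. The left side of (4) is at most $ZN(w)$, where $Z=\sum_l\sum_{\mathcal B}|v_C\cdot e_l|$. Since $\mathbb EZ\le2\pi_0$, condition (4) fails with probability at most $8\pi_0$.

In the second regime, the number of empty opposite pairs has mean $m_0(1-1/m_0)^n\to\infty$, and its variance is at most its mean. So two pairs are empty with probability tending to one. Let their walls belong to the neurons $\{j,k\}\ne\{j',k'\}$.

For $y_i$ near $s_ic_iw_i$, the network $\sum_is_i\sigma_{s_iy_i}$ has cost $\sum_i\|y_i\|$ and equals $\sum_i(y_i\cdot x)\mathbf 1[w_i\cdot x>0]$ on $X$. The activations of $j$ and $k$ on $X$ are either equal or complementary. If they are equal, adding a small vector $u$ to $y_j$ and subtracting it from $y_k$ preserves the fit. The gradient of the cost in $u$ is $s_jw_j-s_kw_k\ne0$. The same argument applies to $j',k'$.

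If both pairs of activations are complementary, add $u$ to $y_j,y_k$ and subtract it from $y_{j'},y_{k'}$. This also preserves the fit. The gradient is $s_jw_j+s_kw_k-s_{j'}w_{j'}-s_{k'}w_{k'}$. It is nonzero, because a nonzero planar vector is the sum of at most one unordered pair of unit vectors. In all cases an interpolant of width $m_0$ costs less than $c^*$. □

## 5 Main result: specialization in any dimension

For a family of vectors $(v_C)$ indexed by the sectors and a set $T$ of sectors, write $v_T=\sum_{C\in T}v_C$. Let $T_j$ be the set of sectors on which neuron $j$ is active.

**Definition 5.1.** *A family $(v_C)$ in $V$ is an* axis system *if*

$$\|v_T\|\le1\ \text{ for all }T,\qquad v_{T_j}=s_jw_j\ \text{ for all }j.\tag{5}$$

*It is* strict *if $\|v_T\|=1$ implies $v_T\in\{\pm w_j\}$. It has* thickness *$\tau\in(0,1]$ if*

$$\frac12\sum_C\Big(v_C\cdot y+\max\big\{|v_C\cdot y|,\ \tau\|v_C\|\|y\|\big\}\Big)\le\|y\|\quad\text{for all }y\in V.\tag{6}$$

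These notions depend only on the directions and signs of the teacher. The next one involves the data of a single sector. Let $P_V$ be the orthogonal projection onto $V$.

**Definition 5.2.** *A sector $C$ is* $\delta$-resolved *if it is spanned and has a random chord $U_C=v_C+\xi_C$, taking finitely many values, such that*

$$\mathbb E\xi_C=0,\qquad\|P_V\xi_C\|\le\delta\|v_C\|,\qquad\mathbb E(\xi_C\cdot z)^2\le\delta^2\|v_C\|^2\|z\|^2\ \ \text{for }z\in V^\perp.$$

For example, a spanned sector is $\delta$-resolved if $v_C$ is a convex combination of chords within distance $\delta\|v_C\|$ of $v_C$.

Call the teacher *split* if

$$\operatorname{span}\{w_j:s_j=1\}\cap\operatorname{span}\{w_j:s_j=-1\}=\{0\}.$$

Let $\rho>0$ be the largest number such that every sector contains a unit vector at distance at least $\rho$ from all the $H_j$.

**Theorem 5.3.** *The following hold in every dimension $d\ge2$.*

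1. *Every split teacher has a strict axis system of thickness $\rho/(32r)$.*
2. *Every strict axis system has positive thickness.*
3. *If the teacher has a strict axis system of thickness $\tau$ and every sector is $(\tau/8)$-resolved, then $X$ recovers the teacher.*

**Proof Strategy: Mean Width.** The gradients of a student lie in the zonotope $\sum_k[0,a_kb_k]$, whose mean width is proportional to the cost. For a split teacher, the $g_C$ are all the vertices of the teacher's zonotope. A student that attains these gradients thus costs at least $c^*$. Finite data do not reveal gradients, so we express this inequality through one directional derivative per sector, along $v_C$. We then replace that derivative by an average of differences along chords. The thickness absorbs the resulting error.

*Proof of 1:* Since the teacher is split, there is an invertible linear map $Q$ of $V$ with $Qw_j=s_jw_j$. Put $K_C=\{u\in V:Q^\top u\in C\}$. A vector $u\in V$ lies in $K_C$ exactly when $s_jw_j\cdot u$ is positive for the neurons active on $C$ and negative for the others. Hence the $K_C$ are the intersections of the sectors with $V$, in a permuted order. With $G$ standard Gaussian in $V$, define

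$$v_C=\sqrt{2\pi}\;\mathbb E\big[G\,\mathbf 1(G\in K_C)\big].\tag{7}$$

Then $\sum_Cv_C=0$ and $v_{T_j}=\sqrt{2\pi}\,\mathbb E[G\,\mathbf 1(s_jw_j\cdot G>0)]=s_jw_j$. For a unit vector $y\in V$,

$$v_T\cdot y\le\sqrt{2\pi}\;\mathbb E\,\sigma(G\cdot y)=1.$$

Equality requires $\bigcup_{C\in T}K_C$ to be the half-space $\{u\cdot y>0\}$ up to a null set. In that case $y^\perp$ meets no $K_C$, so $y^\perp\cap V$ lies in $\bigcup_jH_j$, and $y\in\{\pm w_j\}$. Thus (7) is a strict axis system.

For the thickness, fix $K=K_C$ and a unit vector $y\in V$, and put $I_C=\mathbb E[|G\cdot y|\mathbf 1(G\in K)]$. The closure of $K$ contains a ball of $V$ of radius $\rho$ around a unit vector $e$. For one choice of sign, $u_0=(e\pm\rho y)/(8\sqrt r)$ satisfies

$$K+u_0\subset K,\qquad\|u_0\|\le\frac1{4\sqrt r},\qquad|u_0\cdot y|\ge\frac\rho{8\sqrt r}.$$

Let $K'=K\cap\{\|u\|\le2\sqrt r\}$. The length and direction of $G$ are independent, so $\mathbb P(G\in K')\ge\frac34\mathbb P(G\in K)$. For $u\in K'$, the Gaussian density at $u+u_0$ is at least $e^{-17/32}>\frac12$ times its value at $u$. Therefore

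$$3I_C\ge\mathbb E\big[\big(|G\cdot y|+|(G+u_0)\cdot y|\big)\mathbf 1(G\in K')\big]\ge\frac{3\rho}{32\sqrt r}\,\mathbb P(G\in K).$$

Also $\|v_C\|\le\sqrt{2\pi r}\,\mathbb P(G\in K)$. With $\tau=\rho/(32r)$ we obtain $\max\{|v_C\cdot y|,\tau\|v_C\|\}\le\sqrt{2\pi}\,I_C$. The right sides sum to $2$, which proves (6). □

*Proof of 2:* If $v_C\ne0$, then $v_C\cdot w_j\neq0$ for all $j$. Otherwise, adding $C$ to $T_j$ or removing it would give a sum of norm greater than one. Let $2\mu>0$ be the least of the ratios $|v_C\cdot w_j|/\|v_C\|$.

Let $Y$ be the set of unit $y\in V$ such that $|v_C\cdot y|\le\mu\|v_C\|$ for some nonzero $v_C$. This set is compact and contains no $\pm w_j$. Since $\sum_C\sigma(v_C\cdot y)=\max_Tv_T\cdot y$, strictness bounds this sum on $Y$ by $1-\gamma$ for some $\gamma>0$.

Take $\tau=\min\{\mu,\gamma/\sum_C\|v_C\|\}$. For unit $y\notin Y$, the left side of (6) is $\sum_C\sigma(v_C\cdot y)\le1$. For $y\in Y$, it is at most $1-\gamma+\gamma/2$. □

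*Proof of 3:* Put $\delta=\tau/8$. Adding (6) at $y$ and at $-y$ gives $\tau\sum_C\|v_C\|\le2$, so

$$\delta\sum_C\|v_C\|\le\tfrac14.\tag{8}$$

Let $L=\sum_C\mathbb E\,D_{U_C}$. By (3) and (5),

$$Lf^*=\sum_Cv_C\cdot g_C=\sum_jc_js_j\,w_j\cdot v_{T_j}=c^*.\tag{9}$$

By (3) we also have $-M(-w)\le L\sigma_w\le M(w)$, where $M(w)=\sum_C\mathbb E\,\sigma(U_C\cdot w)$. In view of Lemma 3.2, it remains to prove $M(w)\le1$ for unit $w$, with strict inequality unless $w\in\{\pm w_j\}$.

Write $w=y+z$ with $y\in V$ and $z\in V^\perp$. Sectors with $v_C=0$ contribute nothing. For the others, put

$$t_C=\tau\|v_C\|\|y\|,\qquad\Delta_C=\mathbb E\,\sigma\big(|\xi_C\cdot z|-t_C/4\big).$$

Note that $|\xi_C\cdot y|\le t_C/4$ and $U_C\cdot z=\xi_C\cdot z$. There are two cases.

(i) Suppose $|v_C\cdot y|\ge t_C/2$. Choose a sign $s$ with $s\,v_C\cdot y=|v_C\cdot y|$. Then $s\,U_C\cdot y\ge t_C/4$ always. The identity $|a|=sa+2\sigma(-sa)$ gives $\mathbb E|U_C\cdot w|\le|v_C\cdot y|+2\Delta_C$.

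(ii) Suppose $|v_C\cdot y|<t_C/2$. Then $\mathbb E|U_C\cdot w|\le\frac34t_C+\mathbb E|\xi_C\cdot z|\le t_C+\Delta_C$.

Since $M(w)=\frac12\sum_C(v_C\cdot y+\mathbb E|U_C\cdot w|)$, inequality (6) yields

$$M(w)\le\|y\|+\sum_C\Delta_C.\tag{10}$$

By Cauchy–Schwarz, $\Delta_C\le\delta\|v_C\|\|z\|$. If $y\ne0$, the inequality $\sigma(a-t/4)\le a^2/t$ for $t>0$ also gives $\Delta_C\le\delta\|v_C\|\|z\|^2/\|y\|$. By (8),

$$\sum_C\Delta_C\le\frac{\|z\|^2}{4\max\{\|y\|,\|z\|\}}\le\frac{\sqrt2}4\|z\|^2.$$

As $\|y\|\le1-\|z\|^2/2$, we conclude that $M(w)<1$ whenever $z\ne0$.

Now let $z=0$, so that every $\Delta_C$ vanishes. If some sector is in case (ii), it has $\mathbb E|U_C\cdot w|\le\frac34t_C<t_C$, and (10) is strict. Otherwise $M(w)=\sum_C\sigma(v_C\cdot w)=\max_Tv_T\cdot w$. This is at most $1$, and by strictness it equals $1$ only if $w\in\{\pm w_j\}$. □

**Corollary 5.4.** *Let the teacher be split and put $\delta=\rho/(256r)$. More generally, let it have a strict axis system of thickness $8\delta$. In each sector $C$ choose any closed ball $B_C$, of any radius $R_C>0$. Each of the following makes $C$ $\delta$-resolved. If all sectors are resolved in one of these ways, $X$ recovers the teacher, whatever other inputs it contains.*

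1. *$X$ contains a tuple from a certain nonempty open subset of $B_C^{\,d+1}$.*
2. *Every point of $B_C$ is within $\delta R_C/8$ of a known point in $C$.*
3. *$X$ contains at least $\Gamma\,(d+\log(1/\eta))$ independent uniform points of $B_C$, where $\eta\in(0,\frac12)$ and $\Gamma$ depends only on $r$ and $\delta$. In this case $C$ is resolved with probability at least $1-\eta$.*

*Proof:* The inputs below span $\mathbb R^d$, almost surely in case 3. Nothing else is needed if $v_C=0$. Otherwise, rescaling the chords lets us assume that $v=v_C$ is a unit vector.

*Case 1.* Choose a simplex with vertices $u_1,\dots,u_d$ in $v+v^\perp$, with $v$ in its relative interior and $\|u_l-v\|<\delta$. Take $x_0$ in the interior of $B_C$ and $x_l=x_0+tu_l$ for a small $t>0$. After a small perturbation of these points, rescale the chords $x_l-x_0$ to lie in $v+v^\perp$. They are still within $\delta$ of $v$, and their convex hull still contains $v$.

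*Case 2.* Every vector of norm at most $2R_C$ is a difference of two points of $B_C$. After scaling, every vector of norm at most $2$ is thus within $\delta/4$ of a chord. Apply this to $v+\delta e/2$ for each unit vector $e$. We obtain a chord $u$ with $\|u-v\|\le\delta$ and $(u-v)\cdot e>0$. By separation, $v$ is in the convex hull of these chords.

*Case 3.* Pair up the sample points. Their differences have independent uniform directions, so an auxiliary random rescaling turns them into independent standard Gaussian chords in $\mathbb R^d$.

Put $\Lambda=4/\delta$. Let $\nu$ be the law of $\Lambda v+Y$, where $Y$ is the sum of a uniform point of the unit ball of $V$ and an independent standard Gaussian $\zeta$ in $V^\perp$. The standard Gaussian law dominates $p\nu$ for some $p>0$ depending only on $r$ and $\Lambda$. By rejection sampling, we keep each chord with probability $p$ so that the kept chords are independent with law $\nu$. Let $N=\lceil\Gamma_0(d+\log(1/\eta))\rceil$, with $\Gamma_0$ a large absolute constant. For large $\Gamma$, the Chernoff bound provides $N$ kept chords $\Lambda v+Y_k$ with probability at least $1-\eta/3$.

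We use two standard facts [Vershynin, 2018, Chapters 7 and 8], each valid with probability at least $1-\eta/3$ for this $N$. By the Vapnik–Chervonenkis inequality, the empirical measure of the $Y_k$ is within $\frac14$ of their law on every half-space. By the Gaussian matrix bound, the matrix with rows $\zeta_k$ has operator norm at most $2\sqrt N$.

The law of $Y$ is symmetric, so every closed half-space through the origin contains at least $N/4$ of the $Y_k$. Consider the compact convex set of all sums $\sum_k\lambda_kY_k$, where $\lambda$ is a probability vector with $\lambda_k\le4/N$. Its support function is nonnegative, so it contains $0$. With the corresponding $\lambda$, let $U_C=v+Y_k/\Lambda$ with probability $\lambda_k$. Then $\mathbb E\xi_C=0$ and $\|P_V\xi_C\|\le\delta$. For $z\in V^\perp$ we have $\mathbb E(\xi_C\cdot z)^2\le16\|z\|^2/\Lambda^2=\delta^2\|z\|^2$. □

If the balls are aligned, no assumption on the teacher is needed. A generic line crosses the hyperplanes at $m_0$ distinct points. Number the neurons in the order of crossing, and choose points $z_0,\dots,z_{m_0}$ on the line, one in each successive sector. Choose $R>0$ and $\alpha\in(0,1]$ such that $|w_j\cdot x|\ge\alpha\|x\|>0$ for all $j$ and all $x$ in the closed balls $B(z_i,2R)$. Put $\varepsilon=\alpha^2/(5m_0)$.

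**Theorem 5.5.** *Let the teacher and the dimension be arbitrary.*

1. *Suppose that a finite set of known points comes within $R'=\varepsilon R/(3\sqrt{d+2})$ of every point of the balls $B(z_i,2R)$. Then $X$ recovers the teacher.*
2. *Let $\eta\in(0,\frac12)$. Suppose that $X$ contains at least $\Gamma_1\varepsilon^{-2}d\log(d/(\varepsilon\eta))$ independent uniform points of each $B(z_i,R)$, where $\Gamma_1$ is an absolute constant. Then $X$ recovers the teacher with probability at least $1-\eta$.*

*Proof:* Let $g_i$ be the gradient of the teacher at $z_i$. Put $q_j=(g_j-g_{j-1})/c_j\in\{\pm w_j\}$, $q_0=q_{m_0+1}=0$ and $v_i=q_i-q_{i+1}$. Then $\sum_i\|v_i\|\le2m_0$ and $\sum_iv_i\cdot g_i=c^*$.

For $x$ uniform in $B(z_i,R)$, define

$$A_iF=(d+2)R^{-2}\,\mathbb E[F(x)(x-z_i)].$$

This is the slope of the least-squares affine fit to $F$. By integration by parts, it is also the average of $\nabla F$ under the probability density proportional to $R^2-\|x-z_i\|^2$ on the ball. Hence $A_i\sigma_w=\beta_iw$, where $\beta_i\in[0,1]$ is the same nondecreasing function of $w\cdot z_i$ for all $i$. The sequence $(\beta_i)$ is therefore monotone, and

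$$\Big|\sum_iv_i\cdot A_i\sigma_w\Big|=\Big|\sum_{j=1}^{m_0}(\beta_j-\beta_{j-1})\,q_j\cdot w\Big|\le\max_j|w_j\cdot w|.\tag{11}$$

Suppose that we have linear rules $\hat A_i$ with three properties. They use only values at known points of $B(z_i,2R)$. They return the exact gradient of a linear function. They satisfy $\|\hat A_i\sigma_w-A_i\sigma_w\|\le\varepsilon$ for all unit $w$. Then $L=\sum_iv_i\cdot\hat A_i$ has $Lf^*=c^*$.

If $w^\perp$ misses all the balls $B(z_i,2R)$, then $L\sigma_w$ equals the sum in (11). If it meets one of them, then $|w_j\cdot w|\le\sqrt{1-\alpha^2}$ for every $j$, and

$$|L\sigma_w|\le1-\alpha^2/2+2m_0\varepsilon<1.$$

The $m_0+1$ sectors are spanned under either hypothesis (almost surely under the second), so case 2 of Lemma 3.2 applies. It remains to construct the rules.

Under hypothesis 1, fix $x\in B(z_i,R)$. For each unit vector $e$, the finite set has a point $p$ within $R'$ of $x+2R'e$. This point satisfies $\|p-x\|\le3R'\le R$ and $(p-x)\cdot e>0$. So $x$ is a convex combination of such points. The weights can be chosen measurably in $x$, as there are finitely many simplices. Define $\hat A_i$ by replacing $F(x)$ in $A_i$ with the corresponding combination of the values $F(p)$. This is exact for linear $F$. For $F=\sigma_w$, the error in any unit direction $e$ is at most

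$$(d+2)R^{-2}\cdot3R'\cdot\mathbb E|e\cdot(x-z_i)|\le3\sqrt{d+2}\,R'/R=\varepsilon.$$

Under hypothesis 2, let $\hat A_i$ be the slope of the empirical least-squares affine fit. The vector $Y=\sqrt{d+2}\,(x-z_i)/R$ is isotropic and sub-Gaussian with an absolute constant. The slope for $\sigma_w$ equals the slope, as a function of $Y$, for $\psi_{w,b}=\sigma(w\cdot Y+b)-\sigma(b)$ with a suitable $b$. We may assume $|b|\le\sqrt{d+2}$.

Since $|\psi_{w,b}|\le|w\cdot Y|$, the variables $e\cdot Y$, $\psi_{w,b}$ and $(e\cdot Y)\psi_{w,b}$ have bounded sub-exponential norms for unit $e,w$. They are $O(d)$-Lipschitz in $(e,w,b)$. For any fixed small $c>0$, Bernstein's inequality and a union bound over a net of size $(d/\varepsilon)^{O(d)}$ put all their empirical means within $c\varepsilon$ of their expectations. For large $\Gamma_1$, this holds in all balls with probability at least $1-\eta$.

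Taking $b=\sqrt{d+2}$ shows that the empirical covariance of $Y$ is within $O(c\varepsilon)$ of the identity. The empirical covariance of $Y$ with $\psi_{w,b}$ is within $O(c\varepsilon)$ of $A_i\sigma_w$, which has norm at most one. The slopes thus differ by at most $\varepsilon$ when $c$ is small. □

**Remark 5.6.**

1. Neither Corollary 5.4 nor Theorem 5.5 needs data near the hyperplanes $H_j$. The sample sizes do not grow as the balls shrink, and do not depend on the student width or on the $c_j$.
2. By part 2 of Corollary 5.4, a split teacher is almost surely recovered after finitely many independent samples from any distribution whose support has interior points in every sector.
3. The linear order in $d$ in Corollary 5.4 is necessary. With fewer than $d$ random inputs in total, almost surely some $u\perp X$ has $u\cdot w_1\ne0$. Moving $w_1$ along $\pm u$ preserves the fit and lowers the cost.

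## 6 Counterexamples

We now show that some hypothesis on the shape of the data is needed in Section 5, and that the hypotheses on the teacher and on the placement cannot both be dropped.

**Lemma 6.1.** *Let $y_1,\dots,y_n\in\mathbb R^k$ be nonzero and pairwise non-parallel, and let $g_1,\dots,g_n\in\mathbb R^k$. Then some network equals $g_i\cdot x$ near $y_i$ for every $i$.*

*Proof:* It suffices to show that the tuples $(b\,\mathbf 1[b\cdot y_i>0])_i$, for $b$ outside the hyperplanes $y_i^\perp$, span $(\mathbb R^k)^n$. Suppose $(u_i)$ is orthogonal to all of them. Then $\sum_{i:\,b\cdot y_i>0}u_i=0$ on each open cell of these hyperplanes. Comparing two cells separated only by $y_i^\perp$ gives $u_i=0$. □

**Theorem 6.2.** *Let $d\ge3$, let the teacher be split, and let $N\ge1$. There is a nonempty open family of training sets, each with $N$ inputs in every sector, for which no minimum-norm solution of width $m\ge2m_0+|X|$ equals $f^*$.*

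*Proof:* Choose unit vectors $u_j\perp w_j$. For small $t>0$, let

$$f_t=\frac{1-t^2}2\sum_js_jc_j\,(\sigma_{w_j+tu_j}+\sigma_{w_j-tu_j}).$$

Its cost is $(1-t^2)\sqrt{1+t^2}\,c^*<c^*$. The difference $h=f_t-f^*$ is

$$h(x)=\frac{1-t^2}2\sum_js_jc_j\,\sigma\big(t|u_j\cdot x|-|w_j\cdot x|\big)-t^2f^*(x).$$

For small $t$, the function $h$ has sign $s_j$ at a fixed generic point of a wall in $H_j$. Near a fixed point inside a sector, it equals $-t^2f^*$.

If all the $s_j$ agree, it follows that in each sector $h$ either takes both signs or vanishes on an open set. If both signs occur, every sector $C$ has a wall of each sign. Indeed, by the split property we can reverse the numbers $w_j\cdot x$ for the neurons of one sign while keeping the others fixed, so the neurons of a single sign cannot cut out $C$. Again $h$ takes both signs in $C$.

For $d\ge3$, a sector stays connected when finitely many rays are removed. Hence $h$ vanishes on infinitely many rays in every sector. Choose $N$ zeros in each sector, all pairwise non-parallel, and call this set $X$.

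By Lemma 6.1, there are $|X|$ neurons whose matrix of values on $X$ is invertible. After a small perturbation of $X$, the inverse stays bounded and the values of $h$ are small. These neurons then correct $f_t$ to an interpolant that still costs less than $c^*$. □

For $d=2$ and equal signs, the same $h$ has two non-parallel zeros in each sector. The bisector condition in Definition 4.1 therefore cannot be dropped.

**Theorem 6.3.** *Let $S$ be the number of sectors, and let $d\ge r+S$. The following are equivalent.*

1. *The teacher has an axis system.*
2. *Every network that agrees with $f^*$ on some nonempty open subset of each sector costs at least $c^*$.*

*The first statement implies the second in every dimension.*

*Proof:* Assume 1. In an open subset of $C$ we can find two points whose difference is a positive multiple of $v_C$. Taking these points as training inputs makes every $v_C$ a chord. The functional $L=\sum_CD_{v_C}$ satisfies $Lf^*=c^*$ by (9), and $|L\sigma_w|\le\max_T|v_T\cdot w|\le\|w\|$ by (3) and (5). This proves 2.

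For the converse, finite-dimensional convex duality in $V$ gives

$$\min\Big\{\sum_T\|y_T\|:\sum_{T\ni C}y_T=g_C\ \ \forall C\Big\}=\max\Big\{\sum_Cv_C\cdot g_C:\|v_T\|\le1\ \ \forall T\Big\}.$$

The objective on the right equals $\sum_jc_js_jw_j\cdot v_{T_j}$. It is at most $c^*$, and reaches $c^*$ only at an axis system. If there is none, some feasible $(y_T)$ has $\sum_T\|y_T\|<c^*$.

Choose orthonormal vectors $e_C\in V^\perp$ and put $n_T=\sum_{C\in T}e_C-\sum_{C\notin T}e_C$. Pick $x_C\in C\cap V$ and $\Lambda>\max_{T,C}|y_T\cdot x_C|$. Consider

$$f=\sum_T\big(\sigma_{y_T+\varepsilon n_T}-\sigma_{\varepsilon n_T}\big).$$

Near the point $x_C+\Lambda e_C/\varepsilon\in C$, both neurons indexed by $T$ are active if $C\in T$, and both are inactive otherwise. There $f(x)=g_C\cdot x$. The cost of $f$ is $\sum_T\|y_T\|+O(\varepsilon)$, which is below $c^*$ for small $\varepsilon>0$. □

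Failure on open sets already occurs in dimension three, and the gap in cost can be arbitrarily large.

**Proposition 6.4.** *Let $d=3$ and let $m_0\ge3$ be odd. The teacher*

$$f^*_\varepsilon(x)=\sum_{j=1}^{m_0}(-1)^{j+1}\sigma(x_1+\varepsilon jx_2)$$

*has $c^*\ge m_0$. As $\varepsilon\to0$, it agrees on an open subset of every sector with a network of cost $1+O(\varepsilon)$.*

*Proof:* First take $\varepsilon=1$. The neurons active on a sector form an initial or final segment of $\{1,\dots,m_0\}$. Since $m_0$ is odd, $f_1^*=\chi_Cx_1+k_Cx_2$ on $C$, with $\chi_C\in\{0,1\}$.

The sectors are invariant under changes of $x_3$. We can therefore pick a point in each $C$ at which $x_1+x_3$ is positive if $\chi_C=1$ and negative if $\chi_C=0$. We also make the projections $(x_2,x_3)$ of these points nonzero and pairwise non-parallel. Lemma 6.1 gives a network $\psi(x_2,x_3)$ equal to $k_Cx_2-\chi_Cx_3$ near each projection. Then $\sigma(x_1+x_3)+\psi=f_1^*$ near all the chosen points.

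Replacing $x_1$ by $x_1/\varepsilon$ and multiplying by $\varepsilon$ gives the required network $\sigma(x_1+\varepsilon x_3)+\varepsilon\psi$. □

**Remark 6.5.** The case $d=m_0=3$ is the smallest possible. Theorem 4.2 covers $d=2$, and every teacher with at most two neurons is split.

## 7 Conclusion

The three-point theorem of Song and Lee is local, it allows any placement of the data, and it covers every teacher. In the plane, we kept these properties under a weaker hypothesis and found the sharp sample threshold for equally spaced neurons. In higher dimensions, counting inputs is not enough, and the three properties cannot all hold together. Local data still force exact recovery for every placement if the teacher has a strict axis system, and for every teacher if the data are aligned.

Some questions remain. Our bounds in Corollary 5.4 are not polynomial in the teacher width, since both the number of sectors and the constant $\Gamma$ can be at least exponentially large. For a teacher with an axis system but no strict one, we have proved minimality on open sets but not uniqueness. We also do not know whether a bare count of inputs per sector suffices for some non-split teachers when $d\ge3$.
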